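# Delay limits of distributed state-of-charge balancing and power tracking in battery energy storage systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well battery units can balance their states of charge (SoC) and track a desired total power when communication takes time. The units are lossless, feed one bus, share a clock, and communicate with known link delays and unlimited bandwidth. All deterministic causal controllers are allowed. First, for a common power reference and no power ratings, the least worst-case SoC imbalance is found exactly in two cases: bounded references under any tracking tolerance, and ramp-limited references of sufficiently wide range under exact tracking. A linear filter attains the optimum from a prespecified time on. Second, for local loads and rated units on any undirected network, one cut condition decides which specifications can be met, up to an absolute constant factor. Linear controllers are optimal up to that factor. With asymmetric delays, the cut condition can be off by a factor proportional to the number of units.

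## I. Introduction

A battery energy storage system (BESS) made of many units has two tasks: the units must jointly deliver the requested power, and their SoC values must stay close. Distributed controllers pursue both through messages between neighbors, usually by giving each unit a share of the request.

The sharing law of Xing et al. [2] needs two fleet-wide averages. Meng, Lin and Shamash [3] estimate them with asymptotic and finite-time observers. Yang, Liang, Wang and Liu [1] design observers that converge at a time chosen by the user. They pose the problem of meeting arbitrary accuracies in both tasks, and leave communication delays for future work. Recent designs, such as [4], still obtain high accuracy from high observer gains. Delay has been treated through a stability margin [5] or in simulation [6]. These studies evaluate particular protocols. They do not say which accuracies are possible.

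Limits have been found for related problems. Delay constraints can leave the search for an optimal linear controller convex [7]. Exact worst-case delay bounds are known for a scalar loop [8], and minimum-variance trade-offs for networks with latency [9]. For storage, cut bounds describe the effect of limited transmission lines [10], and [11] studies the cost of causal dispatch without communication delay. To my knowledge, no earlier work characterizes the accuracies that a BESS can reach over a delayed network.

This paper gives such a characterization, for lossless units with a common clock and known delays. The contributions are as follows.

1. For a common reference and no power ratings, Theorem 1 gives the optimal imbalance by an explicit recursion, together with a linear controller that attains it. The result is exact for bounded references at every tracking tolerance. For ramp-limited references of sufficiently wide range, it is exact at zero tolerance and has an error quadratic in the tolerance otherwise.
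2. For local loads, power ratings and symmetric delays, Theorem 2 shows that a cut condition is necessary and sufficient up to an absolute factor. Under exact tracking it has two parts. The units must be able to share the steady load. Also, whatever a set of loads can change within time $u$ must be covered, for time $u$, by the units that hear of the change within time $u$. The factor is large, but it does not depend on the fleet size, the graph, the delays, the ratings or the loads.

Section II describes the model. Section III proves the limits and constructs the controllers. Section IV gives examples, and Section V concludes.

## II. Preliminaries and system description

### A. Preliminaries

The units are the vertices $\mathcal N=\{1,\dots,N\}$, $N\ge2$, of a graph whose links have positive constant delays. Let $d_{ij}$ be the least total delay of a path between $i$ and $j$. Put $D=\max_{i,j}d_{ij}$, $d(i,S)=\min_{j\in S}d_{ij}$ and $x_+=\max\{x,0\}$.

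**Assumption 1.** The graph is connected and undirected, and each link has the same delay in both directions. Thus $d$ is a metric.

### B. System description

As in [1], the SoC $s_i$ and output power $p_i$ of unit $i$ obey

$$E_i\dot s_i=-p_i,\qquad s_i(0)\in[0,1],\tag{1}$$

where $E_i>0$ is the energy capacity. Let $E=\sum_iE_i$, and let $p^*$ be the desired total power.

A *controller* is any deterministic rule producing locally integrable powers, subject to one restriction. The trajectory of unit $i$ on $[0,t]$ may depend on what unit $j$ has measured, including $s_j(0)$, only up to time $t-d_{ij}$. All units know the time and the constants of the model.

Two settings are considered. Signals are measurable throughout.

**Assumption 2 (common reference).** A nonempty proper subset $\mathcal L$ of the units measures $p^*$. This signal takes values in a given interval of length $R>0$ and midpoint $p_c$. It is $a$-Lipschitz, where $a\in(0,\infty]$ and $a=\infty$ means that there is no ramp limit. The units have no power ratings.

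**Assumption 3 (local loads and ratings).** Unit $j$ measures a load $p_j^*$, and $p^*=\sum_jp_j^*$. The load takes values in a given interval of length $R_j\ge0$ and satisfies

$$|p_j^*(t)-p_j^*(t')|\le\omega_j(|t-t'|).$$

Here $\omega_j$ is concave and nondecreasing, $\omega_j(0)=0$, and $\omega_j(u)=R_j$ for large $u$. Each unit must satisfy $|p_i|\le P_i$ almost everywhere, where $0<P_i<\infty$.

Assumption 3 covers ramp-limited loads and Hölder continuous loads. It also covers loads that jump, since $\omega_j$ may be discontinuous at $0$.

**Problem 1.** Find the pairs $(\varepsilon,\eta)$ for which some controller ensures

$$\max_{i,j}|s_i(t)-s_j(t)|\le\varepsilon,\qquad \Big|\sum_ip_i(t)-p^*(t)\Big|\le\eta\tag{2}$$

in the limit superior as $t\to\infty$, for every initial state and every admissible load. Such a pair is called *achievable*. Statements about powers are understood almost everywhere.

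**Remark 1.** As in [1], keeping the SoC in its physical window is not one of the objectives, and (1) is used without saturation. Under (2), all units lie in $[0,1]$ whenever the capacity-weighted mean SoC lies in $[\varepsilon,1-\varepsilon]$.

## III. Power control under communication delay

The first lemma turns the asymptotic requirement into a uniform one.

**Lemma 1.** Suppose a controller achieves $(\varepsilon,\eta)$. Fix an initial state and $\delta>0$. There is an admissible load history on some interval $[0,T]$ such that every admissible continuation satisfies (2), with $(\varepsilon+\delta,\eta+\delta)$, for $t\ge T$.

*Proof.* Otherwise every finite history has a continuation that violates one of these bounds after the history ends. Cut that continuation off at least one time unit after the violation, and repeat. The resulting load is admissible, because each load constraint involves at most two instants. By causality it produces violations at arbitrarily late times, a contradiction. ∎

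The history can be extended so that the loads move to any chosen values in their ranges and rest there. It suffices to hold them constant for long enough and then move them slowly along straight lines.

Both designs remove the initial imbalance in the same way. By time $D$, every unit knows $\bar s=\sum_iE_is_i(0)/E$. Given a prespecified time $t_b>D$, unit $i$ adds the power

$$\kappa_i(t)=\frac{E_i(s_i(0)-\bar s)}{t_b-D}\,\mathbf 1_{[D,t_b]}(t).\tag{3}$$

These terms sum to zero. From $t_b$ on, the units behave as if they had all started at $\bar s$.

### A. A common reference

Let $0=\tau_0<\tau_1<\dots<\tau_n$ be the distinct values of $d(i,\mathcal L)$. *Group* $k$ consists of the units at distance $\tau_k$ from $\mathcal L$. Let $G_k$ be its total capacity, and put $W_k=\sum_{l<k}G_l$.

For a function $B\ge0$, write $B_k=B(\tau_k)$. For $k=n,n-1,\dots,1$, define

$$\Phi_k=\max\Big\{B_k,\ \max_{k<m\le n}\frac{W_k\Phi_m+2(W_m-W_k)B_k}{2W_m-W_k}\Big\},\qquad \mathcal E[B]=\max_{1\le k\le n}\frac{\Phi_k}{W_k}.\tag{4}$$

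Call $\sigma_0\ge\sigma_1\ge\dots\ge\sigma_n\ge0$ a *profile* for $B$ if

$$W_k\sigma_k\le2(F_k-B_k)\quad(1\le k\le n),\qquad\text{where } F_k=\sum_{l<k}G_l\sigma_l.\tag{5}$$

**Lemma 2.** The least value of $\sigma_0$ among profiles is $\mathcal E[B]$. Moreover,

$$\max_{k\ge1} B_k/W_k\le\mathcal E[B]\le2\max_{k\ge1} B_k/W_k.\tag{6}$$

*Proof.* A profile has $F_k\ge B_k$. For $m>k$, it also satisfies

$$F_m\le F_k+(W_m-W_k)\sigma_k\le F_k+\frac{2(W_m-W_k)(F_k-B_k)}{W_k}.\tag{7}$$

Backward induction gives $F_k\ge\Phi_k$. Since $F_k\le\sigma_0W_k$, it follows that $\sigma_0\ge\mathcal E[B]$.

Conversely, put $\sigma_0=\mathcal E[B]$ and $\sigma_k=\min\{\sigma_{k-1},2(F_k-B_k)/W_k\}$. We show $F_m\ge\Phi_m$ by induction on $m$.

If the second entry has not attained the minimum at any index below $m$, then $F_m=\sigma_0W_m\ge\Phi_m$. Otherwise, let $k<m$ be the last index at which it did. Both inequalities in (7) are then equalities, so $F_k\ge\Phi_k$ and (4) give $F_m\ge\Phi_m$.

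Hence $F_m\ge B_m$ for all $m$, and the sequence is a profile. The lower bound in (6) follows from $\Phi_k\ge B_k$. The upper bound holds because the constant sequence $2\max_kB_k/W_k$ is a profile. ∎

For a tolerance $\eta\ge0$, define

$$\begin{aligned}
&B^-(u)=B^+(u)=(R/2-\eta)_+\,u&&\text{if }a=\infty,\\
&B^-(u)=(au^2/2-\eta u)_+,\quad B^+(u)=\tfrac a2(u-\eta/a)_+^2&&\text{if }a<\infty.
\end{aligned}$$

**Lemma 3.** Let Assumptions 1 and 2 hold, with $R\ge2a\tau_n$ if $a<\infty$. If $(\varepsilon,\eta)$ is achievable, then $\varepsilon\ge\mathcal E[B^-]$.

*Proof.* By Lemma 1 and the continuity of (4), we may assume that (2) holds after some history, and let $\delta\to0$ at the end. Extend that history so that it ends at a time $t-\tau_n$ with $p^*=p_c$. Call its admissible continuations *scenarios*. If $a<\infty$, every $a$-Lipschitz continuation stays in range until time $t$.

Let $\sigma_k$ be the supremum, over scenarios, of the largest SoC difference at time $t$ among units in groups $k,\dots,n$. Then $\varepsilon\ge\sigma_0\ge\dots\ge\sigma_n\ge0$. We show that this sequence is a profile for $B^-$.

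Fix $k\ge1$ and a scenario. Let $\underline s$ and $\overline s$ be the smallest and largest SoC at time $t$ in groups $k,\dots,n$. Form two scenarios, marked $+$ and $-$, that agree with the given one until $t-\tau_k$. From then until $t$ they have slopes $\pm a$. If $a=\infty$, they take the values $p_c\pm R/2$ instead.

Groups $k,\dots,n$ cannot distinguish these three scenarios by time $t$. For a unit $i$ in group $l<k$, the definition of $\sigma_l$ therefore gives

$$s_i^-(t)\le\underline s+\sigma_l,\qquad s_i^+(t)\ge\overline s-\sigma_l.$$

Consequently,

$$\int_{t-\tau_k}^t\sum_i(p_i^+-p_i^-)=\sum_iE_i\big(s_i^-(t)-s_i^+(t)\big)\le2F_k-W_k(\overline s-\underline s).$$

By the tracking bound, the left side is at least $a\tau_k^2-2\eta\tau_k$ if $a<\infty$, and at least $(R-2\eta)\tau_k$ if $a=\infty$. Taking the supremum over scenarios proves (5) when $B_k^->0$. When $B_k^-=0$, (5) follows from $W_k\sigma_k\le F_k$. Now apply Lemma 2. ∎

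**Lemma 4.** Under Assumptions 1 and 2, for every $t_b>D$, some controller satisfies (2) with $\varepsilon=\mathcal E[B^+]$ for all $t\ge t_b$. Apart from a constant and the start-up term (3), it is a linear filter of $p^*$ with finite memory. The tracking bound holds from time $D$ on.

*Proof.* We first split the request according to when it becomes known. Let $0\le k<n$.

If $a<\infty$, put $\theta=\min\{\eta/a,\tau_n\}$, extend $p^*$ by $p^*(0)$ to negative times, and set

$$\xi_k(t)=\int_{\tau_k}^{\tau_{k+1}}(v-\theta)_+\,\dot p^*(t-v)\,dv,\qquad g(t)=p^*(t-\tau_n)+(\tau_n-\theta)\dot p^*(t-\tau_n).$$

Integration by parts gives $g+\sum_k\dot\xi_k=p^*(t-\theta)$.

If $a=\infty$, put $\mu=(1-2\eta/R)_+$, extend $p^*$ by $p_c$, and set

$$\xi_k(t)=\mu\int_{\tau_k}^{\tau_{k+1}}(p^*(t-v)-p_c)\,dv,\qquad g(t)=p_c+\mu\,(p^*(t-\tau_n)-p_c).$$

Then $g+\sum_k\dot\xi_k=p_c+\mu(p^*-p_c)$.

In both cases this sum is within $\eta$ of $p^*$. The signal $\xi_k$ is Lipschitz, vanishes at $0$, and is available to groups $0,\dots,k$. It satisfies $|\xi_k|\le b_k:=B_{k+1}^+-B_k^+$. Redefine $g=0$ before time $\tau_n$, so that all units can compute $g$.

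Take a profile for $B^+$ with $\sigma_0=\mathcal E[B^+]$. For each level $l<n$, create two bins:

- a *shared* bin of size $W_{l+1}(\sigma_l-\sigma_{l+1})/2$;
- a *private* bin of size $G_l\sigma_l/2$.

By (5), the bins of levels below $k$ have total size $F_k-W_k\sigma_k/2\ge B_k^+$. Pour the amounts $b_0,b_1,\dots$, in that order, into the bins in order of level. Then $b_k$ enters only bins of level at most $k$. Whenever a bin receives a fraction of $b_k$, give it the same fraction of the signal $\xi_k$.

Write the total signals in the shared and private bins of level $l$ as $W_{l+1}\zeta_l$ and $G_l\psi_l$. They are available to groups $0,\dots,l$, and

$$|\zeta_l|\le(\sigma_l-\sigma_{l+1})/2,\qquad|\psi_l|\le\sigma_l/2.$$

Put $\psi_n=0$ and $e_k=\psi_k+\sum_{k\le l<n}\zeta_l$. A unit $i$ in group $k$ applies

$$p_i=E_i\,(\dot e_k+g/E)+\kappa_i.\tag{8}$$

Since $\sum_kG_ke_k=\sum_k\xi_k$, the tracking bound holds for $t\ge D$. For $t\ge t_b$, we have $s_i=\bar s-E^{-1}\int_0^tg-e_k$. Finally, for $k<m$,

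$$|e_k-e_m|\le\frac{\sigma_k}2+\frac{\sigma_m}2+\frac{\sigma_k-\sigma_m}2=\sigma_k\le\sigma_0.\qquad∎$$

**Theorem 1.** Let Assumptions 1 and 2 hold, with $R\ge2a\tau_n$ if $a<\infty$. Let $\varepsilon^*(\eta)$ be the infimum of the $\varepsilon$ for which $(\varepsilon,\eta)$ is achievable.

1. If $a=\infty$, then $\varepsilon^*(\eta)=\mathcal E[u\mapsto(R/2-\eta)_+u]$ for every $\eta\ge0$.
2. If $a<\infty$, then $\varepsilon^*(0)=\mathcal E[u\mapsto au^2/2]$.
3. If $a<\infty$ and $\eta>0$, then $0\le\mathcal E[B^+]-\varepsilon^*(\eta)\le\eta^2/(2aW_1)$.

In cases 1 and 2, the controller (8) attains the optimum from any prespecified time $t_b>D$ on.

*Proof.* Lemmas 3 and 4 give $\mathcal E[B^-]\le\varepsilon^*(\eta)\le\mathcal E[B^+]$. In cases 1 and 2, $B^-=B^+$. In case 3, $0\le B^+-B^-\le\eta^2/(2a)$. Each $\Phi_k$ is a maximum of convex combinations of the $B_m$, with weights independent of $B$. It therefore changes by at most $\eta^2/(2a)$, and $W_k\ge W_1$ completes the proof. ∎

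**Remark 2.** The arbitrary accuracies sought in [1] are unattainable under delay, whatever the observers and gains, since $\varepsilon^*(0)>0$. A prespecified settling time remains possible, and (8) needs no gain that grows near $t_b$. For ramp-limited references, (8) does use delayed values of $\dot p^*$. The bins adapt the standard embedding of a tree metric into $\ell_1$ [12].

### B. Local loads and power ratings

Let Assumption 3 hold, and fix $\varepsilon>0$ and $\eta\ge0$. A *test* is a pair $(S,u)$ with $\emptyset\ne S\subseteq\mathcal N$ and $u\in\mathcal U=\{D/2,D/4,\dots\}$. Its demand and supply are

$$\Omega(S,u)=\sum_{j\in S}\omega_j(u),\qquad K(S,u)=\sum_{i:\,d(i,S)<u}\min\Big\{P_i,\frac{\varepsilon E_i}u\Big\}.$$

Let $P^*$ be the largest admissible value of $|p^*|$. Let $Q=E\min_iP_i/E_i$, the largest power that can be shared in proportion to capacity. Define the *cut ratio*

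$$\Gamma=\max\Big\{\frac{P^*}{\eta+Q},\ \sup\frac{\sum_m\Omega(S_m,u_m)}{\eta+\sum_mK(S_m,u_m)}\Big\}.\tag{9}$$

The supremum is over nonempty families of tests whose sets $S_m$ are pairwise disjoint. When $\eta=0$, single tests give the same supremum.

**Lemma 5.** Under Assumptions 1 and 3, if $(\varepsilon,\eta)$ is achievable, then $\Gamma\le8$.

*Proof.* Use Lemma 1, again suppressing $\delta$. Hold the loads at values with $|p^*|=P^*$. The mean SoC then drifts at rate at least $(P^*-\eta)/E$. Bounded imbalance forces every unit to follow it in the long run. Hence $P^*\le\eta+Q$.

Now take a family of tests with $u_1\ge u_2\ge\cdots$, and two units at distance $D$. Every load is at distance at least $D/2$ from one of the two. After discarding loads that carry at most half of the total demand, we may assume that one unit $x$ is at distance at least $D/2$ from all remaining loads. Discarding loads does not increase supply.

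In scenario $0$, all loads move to their minimum values and stay there. Choose an interval $I_0$ of length $D$, so late that every $\omega_j$ equals $R_j$ on the time they have already rested. The mean of the shortfall $p^*-\sum_ip_i$ over $I_0$ is at least $-\eta$.

Given scenario $m-1$, divide $I_{m-1}$ into intervals of length $u_m$. Let $I_m=[t_m,t_m+u_m]$ be one with the largest mean shortfall. Obtain scenario $m$ by adding $\omega_j((t-t_m)_+)$ to each load $j\in S_m$. This is admissible because $\omega_j$ is subadditive and load $j$ has not been raised before. By concavity, the energy requested during $I_m$ rises by at least $u_m\Omega(S_m,u_m)/2$.

All trajectories are unchanged until $t_m$. Those of the units with $d(i,S_m)\ge u_m$, including $x$, are unchanged throughout $I_m$. Any other unit stays within $\varepsilon$ of $s_x$ in both scenarios. The energy it delivers during $I_m$ thus changes by at most $2\min\{\varepsilon E_i,P_iu_m\}$.

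The mean shortfall on the chosen interval therefore rises at step $m$ by at least $\Omega(S_m,u_m)/2-2K(S_m,u_m)$. At the end it is at most $\eta$. So the remaining demand is at most $4(\eta+\sum_mK(S_m,u_m))$, and the original demand is at most twice that. ∎

For the converse, the loads are split into bounded signals that are known in advance. Extend $p_j^*$ by $p_j^*(0)$ to negative times. For $R_j>0$, set $v_{j0}=D$ and, for $m\ge1$,

$$v_{jm}=\sup\{u\ge0:\omega_j(u)\le2^{-m}\omega_j(D)\},\qquad z_{jm}(t)=p_j^*(t-v_{jm})-p_j^*(t-v_{j,m-1}).$$

Then $v_{jm}<D$ and $v_{jm}\downarrow0$. The *piece* $q=(j,m)$ is available to every unit $i$ with $d_{ij}\le v_q$. It satisfies $|z_q|\le\rho_q:=2^{1-m}\omega_j(D)$. Since $v_{jm}<u$ implies $\omega_j(u)>2^{-m}\omega_j(D)$, a geometric sum gives

$$\sum_{m:\,v_{jm}<u}\rho_{jm}\le4\omega_j(u).\tag{10}$$

Keep only the pieces with $m\le M$. Then

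$$p_j^*(t)=p_j^*(t-D)+\sum_{m\le M}z_{jm}(t)+r_j(t),\qquad r_j(t)=p_j^*(t)-p_j^*(t-v_{jM}).\tag{11}$$

We have $|r_j|\le2^{-M}\omega_j(D)$ and $|\int_0^tr_j|\le v_{jM}R_j$. Choose $M$ so that these bounds are at most $P_j/8$ and $\varepsilon E_j/4$, respectively. If $R_j=0$, there are no pieces and $r_j=0$.

The controller will relay each piece through a chain of units. A unit that hands power to another must supply that power itself until the message arrives. The chain ends with a broadcast, represented by an extra node $0$ with $d_{i0}=D$.

This leads to a linear program in nonnegative variables:

- $x_{qi}$ is the amount of piece $q=(j,m)$ entering at unit $i$, allowed only if $d_{ij}\le v_q$;
- $o_q$ is the amount of piece $q$ left unserved;
- $f_{ik}$ is the amount handed from $i\in\mathcal N$ to $k\in\mathcal N\cup\{0\}$, $k\ne i$.

The constraints are

$$o_q+\sum_ix_{qi}=\rho_q,\qquad\sum_qx_{qi}+\sum_{k\in\mathcal N}f_{ki}=\sum_kf_{ik}=:Y_i,\tag{12}$$

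$$\sum_qo_q\le\eta,\qquad Y_i\le P_i/8,\qquad\sum_kf_{ik}d_{ik}\le\varepsilon E_i/4.\tag{13}$$

**Lemma 6.** Under Assumptions 1 and 3, if $\Gamma\le2^{-15}$, then (12)–(13) is feasible.

*Proof. Step 1: prices.* Assign nonnegative prices $\gamma,\alpha_i,\beta_i$ to the three types of constraint in (13). Let $c_i$ be the cost of a cheapest path from $i$ to $0$ when the arc $(i,k)$ costs $\alpha_i+\beta_id_{ik}$. Put $c_0=0$. The cheapest solution of (12) costs

$$J=\sum_q\rho_q\chi_q,\qquad\chi_q=\min\Big\{\gamma,\min_{i\in\mathcal N:\,d_{ij}\le v_q}c_i\Big\}\quad\text{for }q=(j,m).$$

By Farkas' lemma, it suffices to prove, for all prices, that

$$J\le\gamma\eta+\sum_i\big(\alpha_iP_i/8+\beta_i\varepsilon E_i/4\big).\tag{14}$$

This is clear for $\gamma=0$, so let $\gamma>0$.

*Step 2: Lipschitz functions.* For $\nu\ge0$, put

$$\varphi_j(\nu)=\min\Big\{\gamma,\min_{k\in\mathcal N\cup\{0\}}(c_k+\nu d_{jk})\Big\}.$$

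This function is concave in $\nu$, with slopes in $[0,D]$. It vanishes at $0$ and equals $\min\{\gamma,c_j\}$ for large $\nu$.

Because $d$ is a metric, $|\varphi_i(\nu)-\varphi_j(\nu)|\le\nu d_{ij}$. Because $c_i\le c_k+\alpha_i+\beta_id_{ik}$, we also have $\varphi_i(\nu)\ge\min\{\gamma,c_i\}-\alpha_i$ for $\nu\ge\beta_i$.

From now on $\nu$ ranges over the integer powers of $2$. Define

$$h_j(\nu)=\frac{\varphi_j(2\nu)-\varphi_j(\nu)}\nu\in[0,D].$$

It is nonincreasing in $\nu$ and vanishes for large $\nu$. The preceding facts and telescoping give

$$|h_i(\nu)-h_j(\nu)|\le3d_{ij},\qquad\sum_\nu\nu h_j(\nu)\le\gamma,\qquad\sum_{\nu\ge\beta_i}\nu h_i(\nu)\le\alpha_i.\tag{15}$$

Fix a piece $q=(j,m)$ and a power of two $\nu'$ with $h_j(\nu')\le v_q$. An affine function attaining the minimum in $\varphi_j(2\nu')$ has slope at most $h_j(\nu')\le v_q<D$. It is therefore the constant $\gamma$, or it belongs to a unit $k$ with $d_{jk}\le v_q$. Thus

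$$\chi_q\le\varphi_j(2\nu')\le2\varphi_j(\nu')=2\sum_{\nu<\nu'}\nu h_j(\nu).$$

Take the least such $\nu'$, or let $\nu'\to0$ if there is no least one. This yields $\chi_q\le2\sum_{\nu:\,h_j(\nu)>v_q}\nu h_j(\nu)$. By (10),

$$J\le8\sum_j\sum_\nu\nu h_j(\nu)\,\omega_j(h_j(\nu)).\tag{16}$$

*Step 3: tests.* For $u\in\mathcal U$, let

$$T_{\nu,u}=\{j:4u<h_j(\nu)\le8u\},\qquad\pi_{\nu,u}=4\nu u/\gamma.$$

Only nonempty sets are considered. For each $\nu$, they partition $\{j:h_j(\nu)>0\}$. Since $\omega_j(8u)\le8\omega_j(u)$, (16) gives

$$J\le128\,\gamma\sum_{\nu,u}\pi_{\nu,u}\,\Omega(T_{\nu,u},u).\tag{17}$$

By (15), the weights $\pi_{\nu,u}$ of the sets containing any given $j$ sum to at most $1$.

Take any finite collection of these sets, and select each independently with probability $\pi_{\nu,u}/2$. Delete from the selected sets every load that lies in more than one of them. The resulting sets are disjoint, so (9) applies to them.

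A given $j\in T_{\nu,u}$ survives in that set with probability at least $\pi_{\nu,u}/4$, and deletion does not increase supply. Take expectations in (9), and then exhaust the collection. This gives

$$\sum_{\nu,u}\pi_{\nu,u}\Omega(T_{\nu,u},u)\le\Gamma\Big(4\eta+2\sum_{\nu,u}\pi_{\nu,u}K(T_{\nu,u},u)\Big).\tag{18}$$

*Step 4: total supply.* If $d(i,T_{\nu,u})<u$, then (15) implies $u<h_i(\nu)<11u$. For fixed $i$ and $\nu$, at most four values $u\in\mathcal U$ qualify, and their sum is at most $2h_i(\nu)$.

Bound $\min\{P_iu,\varepsilon E_i\}$ by $P_iu$ when $\nu\ge\beta_i$, and by $\varepsilon E_i$ when $\nu<\beta_i$. Then

$$\sum_{\nu,u}\nu uK(T_{\nu,u},u)\le\sum_i\Big(2P_i\sum_{\nu\ge\beta_i}\nu h_i(\nu)+4\varepsilon E_i\sum_{\nu<\beta_i}\nu\Big)\le\sum_i(2\alpha_iP_i+8\beta_i\varepsilon E_i).$$

Together with (17) and (18), this gives

$$J\le\Gamma\Big(2^9\gamma\eta+\sum_i\big(2^{11}\alpha_iP_i+2^{13}\beta_i\varepsilon E_i\big)\Big),$$

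which implies (14). ∎

**Theorem 2.** Let Assumptions 1 and 3 hold, with $\varepsilon>0$ and $\eta\ge0$.

1. If $\Gamma>8$, no controller achieves $(\varepsilon,\eta)$.
2. If $\Gamma\le2^{-15}$, then for every $t_b\ge D+2\max_iE_i/P_i$ some controller respects the ratings at all times and satisfies (2) for all $t\ge t_b$. Apart from start-up, it is a linear time-invariant filter of the loads with finite memory.

Consequently, the infimum of the factors by which $\varepsilon$, $\eta$ and all ratings must be multiplied to make Problem 1 solvable lies between $\Gamma/8$ and $2^{15}\Gamma$.

*Proof.* Part 1 is Lemma 5. For part 2, the choice of $t_b$ gives $|\kappa_i|\le P_i/2$. If $P^*\le\eta$, the controller $p_i=\kappa_i$ suffices. Otherwise (9) gives $P^*\le2\Gamma Q$.

Take a solution from Lemma 6. Cancel directed cycles in $f$, which preserves (12) and (13). Let $\lambda_{ik}=f_{ik}/Y_i$, with $\lambda_{ik}=0$ if $Y_i=0$. Define signals, zero at negative times, by

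$$\begin{aligned}
y_i(t)&=\sum_q\frac{x_{qi}}{\rho_q}z_q(t)+\sum_{k\in\mathcal N}\lambda_{ki}\,y_k(t-d_{ki}),\\
g(t)&=\sum_{i\in\mathcal N}\lambda_{i0}\,y_i(t-D)+p^*(t-D)\mathbf 1_{\{t\ge D\}}.
\end{aligned}$$

Unit $i$ applies

$$p_i(t)=\sum_k\lambda_{ik}\big[y_i(t)-y_i(t-d_{ik})\big]+r_i(t)+\frac{E_i}Eg(t)+\kappa_i(t).\tag{19}$$

Every term is available to unit $i$ in time, by the triangle inequality. Since $f$ is acyclic, the filter has finite memory. Induction along the flow gives $|y_i|\le Y_i$.

*Tracking.* Sum (19) over $i$. The relayed terms cancel. By (11), for $t\ge D$,

$$\sum_ip_i=p^*-\sum_q\frac{o_q}{\rho_q}z_q.$$

The error is at most $\eta$.

*Balancing.* The integral over $[0,t]$ of the first term in (19) is $\sum_k\lambda_{ik}\int_{t-d_{ik}}^ty_i$. Its modulus is at most $\sum_kf_{ik}d_{ik}\le\varepsilon E_i/4$. The integral of $r_i$ obeys the same bound. For $t\ge t_b$, every $s_i$ is therefore within $\varepsilon/2$ of $\bar s-E^{-1}\int_0^tg$.

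*Ratings.* We have $\sum_if_{i0}\le\sum_q\rho_q\le2\sum_jR_j\le4P^*$. Hence $|g|\le5P^*\le10\Gamma Q$. The four terms in (19) are bounded by $P_i/4$, $P_i/8$, $10\Gamma P_i$ and $P_i/2$. Their sum is less than $P_i$.

The last assertion holds because multiplying $\varepsilon$, $\eta$ and all ratings by a common factor divides $\Gamma$ by that factor. ∎

**Remark 3.** Up to an absolute factor, nonlinear or adaptive controllers cannot improve on (19). The constants have not been optimized. In design, one would solve the linear program (12)–(13) directly. Both theorems also apply to time-varying link delays whose upper bounds are the given constants. Time stamps and buffers make such delays constant, and constant delays are among the cases to be handled.

**Remark 4.** Several ideas come from other fields. The comparison of indistinguishable executions on nested intervals in Lemma 5 follows lower bounds for clock synchronization [13]. The dyadic differences of $\varphi_j$ follow the fundamental lemma of real interpolation [14]. The sets $T_{\nu,u}$ are Whitney-type layers.

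## IV. Examples

**Example 1 (an exact value).** Four units of capacity $E_0$ form a line with link delay $\tau$. One end unit measures a reference with $a<\infty$ and $R\ge6a\tau$. Let $\eta=0$. In units of $a\tau^2$,

$$(B_1,B_2,B_3)=(\tfrac12,2,\tfrac92),\qquad(\Phi_1,\Phi_2,\Phi_3)=(\tfrac{17}{12},\tfrac{13}4,\tfrac92).$$

Hence $\varepsilon^*(0)=13a\tau^2/(8E_0)$. This exceeds the bound $3a\tau^2/(2E_0)$ obtained from the left side of (6).

**Example 2 (fleet size).** Keep equal capacities, equal link delays and $\eta=0$, and let $R\ge2a\tau_n$. For a line of $N$ units informed at one end, $W_k=kE_0$. By (6),

$$\frac{(N-1)a\tau^2}{2E_0}\le\varepsilon^*(0)\le\frac{(N-1)a\tau^2}{E_0}.$$

For a square grid informed at one corner, $W_1=E_0$ and $W_k\ge k^2E_0/4$. Therefore

$$\frac{a\tau^2}{2E_0}\le\varepsilon^*(0)\le\frac{4a\tau^2}{E_0}.$$

On the grid the optimal imbalance does not grow with the fleet, although the largest delay does.

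**Example 3 (symmetric delays are needed).** Let $n\ge2$, $\eta=0$ and $D=2n^{2n+1}$. The fleet consists of a hub $H$, a remote unit $Z$, and units $k$ and $k'$ for $1\le k\le n$. Only the units $k$ carry loads, and each such load is an arbitrary signal in $[0,1]$.

The delay from $k$ to $H$ is $n^{2k}$, and the delay from $k$ to $k'$ is $n^{2k+1}$. All other one-way delays equal $D$. The ratings and capacities are:

| Unit | $P_i$ | $\varepsilon E_i$ |
|---|---|---|
| $k$ | $1$ | $n^{2k}$ |
| $H$ and $k'$ | $1$ | $D$ |
| $Z$ | $n$ | $nD$ |

Define tests using the delays from the loads. Load $k$ is covered by unit $k$ if $u\le n^{2k}$, and by unit $k'$ if $u>n^{2k+1}$. In between it is covered by the hub, and for each $u$ at most one load is in that range. Also $Q\ge n=P^*$. Thus $\Gamma\le1$.

Suppose the problem becomes solvable after $\varepsilon$ and the ratings are multiplied by $\lambda$. Repeat the construction of Lemma 5 on nested intervals of lengths $n^{2k+1}$, for $k=n,\dots,1$. This time, follow the mean power of the hub.

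When load $k$ jumps from $0$ to $1$, only unit $k$ and the hub can respond within the interval. Comparison with $Z$ shows that unit $k$ supplies at most $2\lambda n^{2k}$ extra energy. The hub's mean power therefore rises by at least $1-2\lambda/n$ at each step.

That mean stays in $[-\lambda,\lambda]$, so $n-2\lambda\le2\lambda$. Hence $\lambda\ge n/4=(N-2)/8$, and no absolute constant can replace $2^{-15}$ in Theorem 2 when delays are asymmetric.

## V. Conclusions

For lossless battery units with a common clock and known delays, this paper has bounded the SoC balancing and power tracking accuracies of all deterministic causal controllers. With a common reference and no ratings, the optimum is explicit and is attained by a linear filter in cases 1 and 2 of Theorem 1. With local loads, ratings and symmetric delays, the cut ratio determines it up to an absolute factor. The exact optimum for ramp-limited references with positive tolerance remains open, as do the best constants in Theorem 2 and the effect of limited bandwidth.
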